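# The precision needed to solve Bernstein–Vandermonde linear systems with a small residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Marco and Martínez solves Bernstein–Vandermonde systems with sign-alternating data to high relative accuracy. We ask whether any algorithm with floating-point output can also guarantee a small residual. For degree $n$, arbitrary nodes in $[0,1]$ and a tolerance $\eta<1/4$, we determine up to $O(\log n)$ the mean number of significand bits per coefficient needed to match all data of maximum norm at most $1$ within $\eta$. The precision may vary from one coefficient to another. The minimum over all nodes is $n\log_2(e/2)+\log_2(1/\eta)+O(\log n)$, about $0.44n$ bits, whereas the condition number suggests at least $n$ bits. The lower bound already holds for alternating data. At Chebyshev nodes it is attained by rounding the exact solution with $O(n^2)$ further exact operations. If all coefficients must have the same precision, the number of bits needed at these nodes lies between $0.505n$ and $0.644n$ for fixed $\eta$ and large $n$.

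## 1. Introduction

Polynomials in Computer Aided Geometric Design are usually stored by their coefficients in the *Bernstein basis*
$$B_k(x)=\binom nk x^k(1-x)^{n-k},\qquad k=0,\dots,n.$$
To interpolate data $b_0,\dots,b_n$ at nodes $x_0<\dots<x_n$ in this basis one solves $Aa=b$, where $A=(B_k(x_j))_{j,k}$ is a *Bernstein–Vandermonde matrix*. For nodes in $(0,1)$, Marco and Martínez [11] do this in $O(n^2)$ operations by means of a bidiagonal factorization of $A^{-1}$. When the signs of $b$ alternate, they obtain every $a_k$ to high relative accuracy, however ill conditioned $A$ is. Other fast solvers are given in [1, 2].

The experiments in [11] indicate that the error follows the Chan–Foulser number [6], which measures the effect of perturbing $b$ alone. A natural improvement would be an algorithm whose output $\hat a$ really satisfies $A\hat a=b+\Delta b$ with a small $\Delta b$. This is also what one expects of an interpolant: it should pass close to the data.

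We show that in fixed precision no algorithm can guarantee this for large $n$, and we measure the obstruction. Let the $k$th coefficient be stored with $p_k$ significand bits, where the $p_k$ may depend on the nodes but not on the data. Let $p_*(A,\eta)$ be the least mean of the $p_k$ for which every $b$ with $\|b\|_\infty\le1$ admits a floating-point vector $\hat a$ with $\|A\hat a-b\|_\infty\le\eta$. For all nodes in $[0,1]$ and $0<\eta<1/4$ we prove that
$$p_*(A,\eta)=\log_2\frac{H(A)}{\eta}+O(\log n),\qquad H(A)=\Big(\det A\,\prod_{k=0}^n\sum_{j=0}^n|(A^{-1})_{kj}|\Big)^{1/(n+1)}.\tag{1.1}$$
Our main result is that
$$H(A)\ge \frac cn\Big(\frac e2\Big)^n\tag{1.2}$$
for all such nodes, with an absolute constant $c>0$, and that the base $e/2$ is attained at Chebyshev nodes. The proof rests on an extremal property of the Chebyshev polynomials which appears to be new.

Thus an exponential loss is unavoidable, but it is exponentially smaller than the condition number, which is at least of order $2^n$ for all nodes (see [10]). The gain cannot be had by making each coefficient more accurate. Table 1 shows that even the correctly rounded exact solution is far from optimal.

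*Table 1. Bits per coefficient, divided by $n$, needed at Chebyshev nodes for a fixed tolerance $\eta<1/4$, as $n\to\infty$.*

| | equal precisions | best choice of precisions |
|---|---|---|
| correctly rounded exact solution | $1$ | $\frac12\log_2e=0.721\ldots$ |
| best floating-point vector | between $0.505$ and $0.644$ | $\log_2(e/2)=0.442\ldots$ |

That coefficientwise rounding of a polynomial can be improved is known. Brisebarre, Muller and Tisserand [5] and Brisebarre and Chevillard [4] search for good machine coefficients for a given function and degree, the latter by lattice reduction. Güntürk and Li [8] use error feedback to approximate functions by Bernstein forms with integer or $\pm1$ coefficients, with errors that decay like a power of $n$. We know of no earlier determination of the growth of the necessary floating-point precision with the degree.

The tools behind (1.1) are classical. They are Babai's nearest plane method [3] and Minkowski's theorem, which yields a determinant bound in the spirit of [9]. Varying one critical value of a polynomial at a time, as we do in proving (1.2), is also an old device (see, for instance, [7]).

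Section 2 fixes the notation and treats correct rounding. Formula (1.1) is proved in Section 3 and inequality (1.2) in Section 4. Section 5 presents the rounding algorithm, and Section 6 contains two examples, one of them with the equispaced nodes of [11].

## 2. Basic results on rounding and on Bernstein–Vandermonde matrices

We write $N=n+1$ and assume $0\le x_0<\dots<x_n\le1$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector, or of a polynomial on $[0,1]$. The constants hidden in $O(\cdot)$ are absolute.

For an integer $p\ge2$ let $\mathbb F_p=\{m2^t: m,t\in\mathbb Z,\ |m|<2^p\}$. A *format* is a product $\mathbb F=\mathbb F_{p_0}\times\dots\times\mathbb F_{p_n}$. We put $u_k=2^{-p_k}$ and $\bar u=2^{-\bar p}$, where $\bar p$ is the mean of the $p_k$. Rounding to the nearest element of $\mathbb F_{p_k}$ is denoted by $\mathrm{fl}_k$. We use two standard facts.

* (F1) $|\mathrm{fl}_k(z)-z|\le u_k\min\{|z|,|\mathrm{fl}_k(z)|\}$.
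* (F2) For $s>0$, the elements of $\mathbb F_{p_k}$ of modulus at least $s$ are all integer multiples of one number $\delta>u_ks$.

Put $X=x$ and $Y=x-1$. Every polynomial of degree at most $n$ can be written uniquely as
$$P=\sum_{k=0}^n c_k(P)X^kY^{n-k}.$$
Its $k$th Bernstein coefficient is $(-1)^{n-k}c_k(P)/\binom nk$, and its coefficient of $x^n$ is $\lambda(P)=\sum_kc_k(P)$. Since $x-r=(1-r)X+rY$, a polynomial of degree $n$ with zeros $r_1,\dots,r_n$ satisfies
$$\sum_kc_k(P)z^k=\lambda(P)\prod_{i=1}^n\big((1-r_i)z+r_i\big).\tag{2.1}$$

The $j$th Lagrange polynomial is $(-1)^{n-j}w_j\prod_{i\ne j}(x-x_i)$, where $w_j=\prod_{i\ne j}|x_j-x_i|^{-1}$. By (2.1) we have $(-1)^{j+k}(A^{-1})_{kj}\ge0$. Let $s_k=\sum_j|(A^{-1})_{kj}|$. Then
$$|(A^{-1}v)_k|\le s_k\|v\|\ \text{ for all } v,\qquad |(A^{-1}v)_k|\ge\theta s_k\ \text{ if }(-1)^{n-j}v_j\ge\theta>0\text{ for all }j.\tag{2.2}$$
As $A$ is stochastic, $s_k\ge1$ and $\kappa_\infty(A)=\max_ks_k$.

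Let $P_A$ be the interpolant of the data $(-1)^{n-j}$. Then $c_k(P_A)=\binom nks_k$ and $\lambda(P_A)=\sum_jw_j$. By [11, Proposition 3.1], $\det A=\Delta\prod_k\binom nk$, where $\Delta=\prod_{i<j}(x_j-x_i)$. Hence
$$H(A)^N=\Delta\prod_kc_k(P_A),\qquad \Delta=\prod_jw_j^{-1/2}\ge\Big(\frac N{\lambda(P_A)}\Big)^{N/2},\tag{2.3}$$
the last step being the inequality of the arithmetic and geometric means.

The *Chebyshev nodes* are $x_j=\sin^2(j\pi/2n)$. Their Lebesgue constant satisfies $\Lambda\le1+\frac2\pi\ln N$ [12, Theorem 15.2]. For these nodes $P_A=T_n(2x-1)$, $c_k(P_A)=\binom{2n}{2k}$ and $\lambda(P_A)=2^{2n-1}$. So (2.2) gives the classical bound
$$|a_k|\le\|f\|\binom{2n}{2k}\Big/\binom nk\qquad\text{for } f=\sum_ka_kB_k.\tag{2.4}$$

We estimate binomial coefficients with the entropy $E(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$:
$$\frac{e^{ME(j/M)}}{\sqrt{2M}}\le\binom Mj\le e^{ME(j/M)},\qquad\int_0^1E(\alpha)\,d\alpha=\frac12.\tag{2.5}$$

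Our lower bounds use only data in the cube
$$\mathcal D=\{b:\ \tfrac12\le(-1)^{n-j}b_j\le1\ \text{ for all } j\}.$$
These data alternate in sign, so they are among those for which [11] obtains high relative accuracy.

**Proposition 2.1.** *Let $\hat a$ be obtained by rounding each component of $A^{-1}b$ to nearest. If $\|b\|\le1$, then $\|A\hat a-b\|\le\max_ku_ks_k$. The supremum of this residual over $b\in\mathcal D$ is at least $\frac14\max_k u_ks_k\|Ae_k\|$.*

**Proof.** The upper bound follows from (F1), (2.2) and $\|A\|_\infty=1$.

Fix $k$. The image under $A^{-1}$ of the interior of $\mathcal D$ is an open set on which $|a_k|$ takes every value in $(s_k/2,s_k)$. It therefore contains a vector whose $k$th component, and no other, is midway between two consecutive floating-point numbers. These two numbers differ by more than $u_ks_k/2$.

Move $a_k$ slightly up or down. We get two arbitrarily close data vectors whose rounded solutions differ by this gap in the $k$th component and agree elsewhere. The triangle inequality gives the claim. $\Box$

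At Chebyshev nodes $\ln s_k=nE(k/n)+O(\ln n)$ and $\|Ae_k\|\ge\|B_k\|/\Lambda\ge1/(N\Lambda)$. The maximum of $E$ is $\ln 2$ and its mean is $1/2$, which gives the first row of Table 1.

## 3. The smallest attainable residual

**Theorem 3.1.** *For all nodes in $[0,1]$ and every format $\mathbb F$ there is $b\in\mathcal D$ such that*
$$\|A\hat a-b\|\ge\min\Big\{\frac14,\ \frac{\bar u\,H(A)}{8N}\Big\}\qquad\text{for all }\hat a\in\mathbb F.$$
*Moreover, let $b$ be uniformly distributed in $\mathcal D$ and let $0<\eta\le1/4$. The probability that some $\hat a\in\mathbb F$ has $\|A\hat a-b\|\le\eta$ is at most $4N\eta\,\big(1+2/(\bar uH(A))\big)$.*

**Proof.** Let $b\in\mathcal D$ and $\hat a\in\mathbb F$ satisfy $\|A\hat a-b\|\le1/4$. By (2.2), applied to $v=A\hat a$, we have $|\hat a_k|\ge s_k/4$. By (F2), $\hat a_k\in\delta_k\mathbb Z$, where $\delta_k>u_ks_k/4$ depends on neither $b$ nor $\hat a$.

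The matrix $M=A\,\mathrm{diag}(\delta_k)$ has determinant greater than $(\bar uH(A)/4)^N$. By Minkowski's theorem, the lattice $M^{-T}\mathbb Z^N$ contains a vector $y\neq0$ with $\|y\|\le4/(\bar uH(A))$. Since $y^TA\hat a$ is an integer,
$$\|A\hat a-b\|\ge\frac{\operatorname{dist}(y^Tb,\mathbb Z)}{\|y\|_1}.\tag{3.1}$$

As $b$ runs through $\mathcal D$, the number $y^Tb$ fills an interval of length $\|y\|_1/2$. So for some $b$ the distance in (3.1) is at least $\min\{\|y\|_1/4,\,1/2\}$. Together with $\|y\|_1\le N\|y\|$, this proves the first assertion.

For the second, fix all components of $b$ except one at which $|y_j|=\|y\|$. Then $y^Tb$ is uniformly distributed in an interval of length $\ell=\|y\|/2$. By (3.1), a residual at most $\eta$ requires $y^Tb$ to lie within $\epsilon=N\eta\|y\|$ of an integer. This has probability at most $2\epsilon(\ell+1)/\ell=2N\eta(\|y\|+2)$. $\Box$

The proof is unchanged if the columns of $A$ are multiplied by positive constants, and so is $H(A)$. Thus nothing is gained by storing the coefficients in a rescaled basis such as $x^k(1-x)^{n-k}$.

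**Theorem 3.2.** *For all nodes in $[0,1]$ and $0<\eta<1/4$,*
$$\log_2\frac{H(A)}\eta-\log_2(8N)\ \le\ p_*(A,\eta)\ \le\ \log_2\frac{H(A)}\eta+\log_2(8\sqrt N).$$

**Proof.** The lower bound follows from Theorem 3.1.

Let $A=OU$, with $O$ orthogonal and $U$ upper triangular with positive diagonal. The $k$th row of $A^{-1}=U^{-1}O^T$ has Euclidean norm at least $1/U_{kk}$. Hence
$$U_{kk}s_k\ge1,\qquad\prod_kU_{kk}s_k=H(A)^N.\tag{3.2}$$
Put $q=\lceil\log_2(2\sqrt N/\eta)\rceil$ and $p_k=q+\lceil\log_2(U_{kk}s_k)\rceil$. By (3.2), the mean of the $p_k$ obeys the stated upper bound.

Given $\|b\|\le1$, define for $k=n,\dots,0$
$$\hat a_k=\mathrm{fl}_k\Big(\Big((O^Tb)_k-\sum_{l>k}U_{kl}\hat a_l\Big)\Big/U_{kk}\Big).$$
Let $\rho=\|A\hat a-b\|$. By (F1) and (2.2), the $k$th component of $U\hat a-O^Tb$ has modulus at most
$$U_{kk}u_k|\hat a_k|\le U_{kk}u_ks_k\|A\hat a\|\le2^{-q}(1+\rho).$$
Therefore $\rho\le\|U\hat a-O^Tb\|_2\le\frac\eta2(1+\rho)$, and so $\rho\le\eta$. $\Box$

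## 4. A lower bound for all nodes

By (2.3), we need a lower bound for the product of the numbers $c_k(P_A)$ in terms of their sum. Let $\mathcal P_n$ be the set of polynomials $P$ of degree at most $n$ for which there are points $0\le\xi_0<\dots<\xi_n\le1$ with $(-1)^{n-j}P(\xi_j)\ge1$.

Such a polynomial has $n$ simple zeros in $(0,1)$ and a positive leading coefficient. By (2.1), all $c_k(P)$ are positive.

**Theorem 4.1.** *For $n\ge1$, every $P\in\mathcal P_n$ satisfies*
$$\prod_{k=0}^nc_k(P)\ge\Gamma_n\,\lambda(P)^{n/2},\qquad\Gamma_n=2^{-n(2n-1)/2}\prod_{k=0}^n\binom{2n}{2k},$$
*and equality holds for $T_n(2x-1)$.*

**Proof.** Fix $P_0\in\mathcal P_n$. The set of $P\in\mathcal P_n$ with $\lambda(P)\le\lambda(P_0)$ is bounded, because $\|P\|\le\lambda(P)$. It is closed, because points at which a bounded sequence of polynomials takes values $\ge1$ and $\le-1$ cannot merge. So the function
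$$\Phi(P)=\sum_k\ln c_k(P)-\frac n2\ln\lambda(P)$$
attains its minimum on this set at some $P$. It suffices to show that $P=T_n(2x-1)$.

Let $\zeta_0=0$, $\zeta_n=1$, and let $\zeta_1<\dots<\zeta_{n-1}$ be the zeros of $P'$. The zeros of $P$ cut $[0,1]$ into $n+1$ intervals. The $j$th contains $\xi_j$, and on it $|P|$ is largest at $\zeta_j$. Hence $(-1)^{n-j}P(\zeta_j)\ge1$. If equality holds for every $j$, then $\|P\|=1$ with $n+1$ alternations, so $P=T_n(2x-1)$.

Suppose instead that $|P(\zeta)|>1$ for some $\zeta=\zeta_j$. The polynomial
$$Q(x)=\frac{x(x-1)P'(x)}{n(x-\zeta)}$$
has degree $n$ and leading coefficient $\lambda(P)$, and it vanishes at every $\zeta_i$ with $i\ne j$. For small $t>0$, therefore, $P-tQ$ belongs to $\mathcal P_n$ and has leading coefficient $(1-t)\lambda(P)$.

Write $c_k=c_k(P)$ and $q_k=c_k(Q)$. The derivative of $\Phi(P-tQ)$ at $t=0$ is $n/2-\sum_kq_k/c_k$. We obtain a contradiction by proving
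$$\sum_{k=0}^n\frac{q_k}{c_k}>\frac n2.\tag{4.1}$$

Define
$$\alpha_k=n\zeta q_k-kc_k,\qquad\beta_k=n(1-\zeta)q_k-(n-k)c_k.$$
We have $x-\zeta=(1-\zeta)X+\zeta Y$ and
$$XYP'=\sum_kc_k\big(kX^kY^{n+1-k}+(n-k)X^{k+1}Y^{n-k}\big).$$
Comparing coefficients in $n(x-\zeta)Q=XYP'$ gives
$$\alpha_0=0,\qquad\beta_n=0,\qquad\beta_k=-\alpha_{k+1}\quad(0\le k<n).\tag{4.2}$$

If $\zeta=0$, all $\alpha_k$ are nonpositive, so all $\beta_k$ are nonnegative. Then $q_k/c_k\ge(n-k)/n$, and (4.1) follows. If $\zeta=1$, we obtain $q_k/c_k\ge k/n$ in the same way.

Now let $0<\zeta<1$. Then $q_0=q_n=0$, so $\alpha_1=nc_0>0$ and $\alpha_n=-nc_n<0$. Since $\alpha_k+\beta_k=n(q_k-c_k)$ and $X-Y=1$, (4.2) gives
$$n(Q-P)=\sum_{k=1}^n\alpha_kX^{k-1}Y^{n-k}.$$
The polynomial $Q-P$ equals $-P$ at each $\zeta_i$ with $i\ne j$. It thus has a zero in each of the $n-2$ intervals $(\zeta_{i-1},\zeta_i)$ with $i\ne j,j+1$.

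As $X/Y<0$ on $(0,1)$, the polynomial $\sum_{k=1}^n\alpha_kz^{k-1}$, of degree $n-1$, has at least $n-2$ negative zeros. By Descartes' rule, the sequence $\alpha_1,\dots,\alpha_n$ has at most one change of sign. So there is $m$, with $1\le m<n$, such that $\alpha_k\ge0$ for $k\le m$ and $\alpha_k\le0$ for $k>m$. By (4.2), $\beta_k\ge0$ for $k\ge m$. In other words,
$$\frac{q_k}{c_k}\ge\frac k{n\zeta}\quad(k\le m),\qquad\frac{q_k}{c_k}\ge\frac{n-k}{n(1-\zeta)}\quad(k\ge m),$$
and the first inequality is strict for $k=1$. We add these bounds, using their average at $k=m$, and apply the Cauchy–Schwarz inequality:
$$\sum_k\frac{q_k}{c_k}>\frac1{2n}\Big(\frac{m^2}\zeta+\frac{(n-m)^2}{1-\zeta}\Big)\ge\frac n2.\qquad\Box$$

Put $\gamma=1-\ln2=\ln(e/2)$. By (2.5) and $\sum_kE(k/n)=n/2+O(1)$,
$$\ln\Gamma_n\ge\gamma n^2-\frac n2\ln n-O(n).\tag{4.3}$$

The exponent in Theorem 4.1 is $n/2$, while (2.3) calls for $(n+1)/2$. The difference matters, because $\lambda(P_A)$ can be arbitrarily large. The next proof recovers the missing factor.

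**Theorem 4.2.** *There is an absolute constant $c>0$ such that $H(A)\ge c\,(e/2)^n/n$ for all $n\ge1$ and all nodes in $[0,1]$.*

**Proof.** Since $H(A)\ge1$ by (3.2), we may assume $n\ge4$. By continuity we may assume that the nodes lie in $(0,1)$. Write $c_k=c_k(P_A)$ and $\lambda=\lambda(P_A)$. We must show that
$$\ln\Big(\Delta\prod_kc_k\Big)\ge\gamma n^2-n\ln n-O(n).\tag{4.4}$$

*Case 1: at least two nodes lie in $[1/n,1-1/n]$.* Then $P_A$ has a zero $r\in(x_{i-1},x_i)$ in this interval. Let $P_1=P_A/(x-r)$. As $|x-r|\le1$, the nodes other than $x_i$ show that $P_1\in\mathcal P_{n-1}$.

Let $c_0',\dots,c_{n-1}'$ be the coefficients $c_k(P_1)$ for degree $n-1$, and put $c'_{-1}=c'_n=0$. Their sum is $\lambda$, so the largest one, $c_m'$, is at least $\lambda/n$. Since $c_k=(1-r)c_{k-1}'+rc_k'$, we have $c_k\ge c_k'/n$ for $k\le m$ and $c_k\ge c_{k-1}'/n$ for $k>m$. Theorem 4.1 now gives
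$$\prod_{k=0}^nc_k\ge n^{-N}c_m'\prod_{k=0}^{n-1}c_k'\ge n^{-N-1}\Gamma_{n-1}\lambda^{N/2}.$$
By (2.3), $\Delta\prod_kc_k\ge N^{N/2}n^{-N-1}\Gamma_{n-1}$, and (4.4) follows from (4.3).

*Case 2: at most one node lies in $[1/n,1-1/n]$.* Let $x_0,\dots,x_m$ be the nodes not exceeding $1/2$, where $-1\le m\le n$. Put $t_j=x_j/(1-x_j)$ and
$$\Delta_L=\prod_{i<j\le m}(t_j-t_i),\qquad\Delta_R=\prod_{m<i<j}\Big(\frac1{t_i}-\frac1{t_j}\Big).$$
The quotient $\Delta/(\Delta_L\Delta_R)$ has one factor for each pair $i<j$. This factor is $(1-x_i)(1-x_j)$ if $j\le m$, it is $x_ix_j$ if $i>m$, and it is $x_j-x_i$ otherwise. At most $n$ of these factors involve a node in $[1/n,1-1/n]$, and they are at least $1/4$. The others are at least $1-2/n$. Hence
$$\Delta\ge e^{-O(n)}\Delta_L\Delta_R.\tag{4.5}$$

We claim that
$$\ln\Big(\Delta_L\prod_{k=0}^mc_k\Big)\ge2\gamma m^2-O(n).\tag{4.6}$$
This is clear for $m\le0$, since $c_0\ge1$. For $m\ge1$, let $G$ be the polynomial of degree at most $m$ with $G(t_j)=(-1)^{m-j}$ for $j\le m$. It has $m$ positive zeros, so $G(t)=\sum_k(-1)^{m-k}g_kt^k$ with all $g_k>0$. As in (2.3),
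$$\Delta_L\ge\big((m+1)/g_m\big)^{(m+1)/2}.\tag{4.7}$$

With $t=x/(1-x)$, the function
$$f(x)=(1-x)^n\,G(t)\prod_{j>m}(1-t/t_j)$$
is a polynomial in $x$ of degree at most $n$, and $|f|\le1$ at every node. By (2.2), $c_k\ge|c_k(f)|$. Up to sign, $c_k(f)$ is the coefficient of $t^k$ in $G(t)\prod_{j>m}(1-t/t_j)$. Both factors have alternating coefficients, and the second has constant term $1$. Therefore
$$c_k\ge g_k\qquad(0\le k\le m).\tag{4.8}$$

For small $\epsilon>0$ consider
$$P_\epsilon(x)=(-1)^mG\big(x(1-x)/\epsilon\big)=\sum_{k=0}^mg_k\epsilon^{-k}(XY)^k(X-Y)^{2m-2k}.$$
It belongs to $\mathcal P_{2m}$: take $\xi_j\in(0,1/2)$ with $\xi_j(1-\xi_j)=\epsilon t_j$ for $j\le m$, and $\xi_{2m-j}=1-\xi_j$ for $j<m$. Its leading coefficient is $g_m\epsilon^{-m}$. For $k\le m$, both $c_k(P_\epsilon)$ and $c_{2m-k}(P_\epsilon)$ are asymptotic to $g_k\epsilon^{-k}$ as $\epsilon\to0$.

Apply Theorem 4.1 in degree $2m$, multiply by $\epsilon^{m^2}$ and let $\epsilon\to0$. The result is
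$$\prod_{k=0}^mg_k^2\ge\Gamma_{2m}\,g_m^{m+1}.$$
With (4.7) and (4.8), this gives $\Delta_L\prod_{k\le m}c_k\ge(m+1)^{(m+1)/2}\Gamma_{2m}^{1/2}$. Now (4.6) follows from (4.3).

The reflection $x\mapsto1-x$ yields the same estimate for $\Delta_R\prod_{k>m}c_k$, with $m'=n-1-m$ in place of $m$. Since $2(m^2+m'^2)\ge(n-1)^2$, these two estimates and (4.5) prove (4.4). $\Box$

Theorems 3.1 and 4.2 give a limit for every possible solver.

**Corollary 4.3.** *There is an absolute constant $c'>0$ with the following property. For all nodes in $[0,1]$ and every format there are data $b\in\mathcal D$ for which every floating-point vector has residual at least $\min\{1/4,\ c'\,\bar u\,(e/2)^n/n^2\}$.*

## 5. The algorithm

We now show that the base $e/2$ is attained. The algorithm rounds the coefficients one at a time, from the last to the first. It compensates each rounding error in the coefficients not yet rounded, using the polynomials
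$$Z_k(x)=\sum_{l=0}^k(-1)^l\binom kl\binom{2n-k}lx^l(1-x)^{n-l},\qquad k=0,\dots,n.$$
These are Jacobi polynomials multiplied by $(1-x)^{n-k}$. The following bound is classical, and we include its short proof.

**Lemma 5.1.** *$\|Z_k\|\le1$.*

**Proof.** For $x=\sin^2\theta$, the value $Z_k(x)$ is the coefficient of $\xi^k\omega^{2n-k}$ in
$$(\xi\cos\theta+\omega\sin\theta)^k(\omega\cos\theta-\xi\sin\theta)^{2n-k}.$$
On binary forms of degree $2n$, the Bombieri inner product is invariant under rotations and makes the monomials orthogonal. So $Z_k(x)$ is a diagonal entry of an orthogonal matrix. $\Box$

The Bernstein coefficients of $Z_k$ are $z_{lk}=(-1)^l\binom kl\binom{2n-k}l/\binom nl$ for $l\le k$, and zero for $l>k$. They satisfy
$$\frac{z_{l-1,k}}{z_{lk}}=-\frac{l(n-l+1)}{(2n-k-l+1)(k-l+1)}.$$

Given $f=\sum_ka_kB_k$, the following loop takes $O(n^2)$ operations. All operations other than $\mathrm{fl}_k$ are taken to be exact.

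`for` $k=n:-1:0$

  $\hat a_k=\mathrm{fl}_k(a_k)$

  $g=\hat a_k-a_k$

  `for` $l=k:-1:1$

    $g=-\dfrac{l(n-l+1)}{(2n-k-l+1)(k-l+1)}\cdot g$

    $a_{l-1}=a_{l-1}+g$

  `end`

`end`

**Theorem 5.2.** *Let $d_k=\binom{2n}k/\binom{2k}k$, and suppose that $\sigma=\sum_ku_kd_k\le1/2$. Then $\hat f=\sum_k\hat a_kB_k$ satisfies $\|\hat f-f\|\le2\sigma\|f\|$.*

**Proof.** Let $\varepsilon_k$ be the rounding error committed at step $k$. This step adds $\varepsilon_kZ_k/z_{kk}$ to the current polynomial and leaves the coefficients of index greater than $k$ unchanged. By (F1), and by (2.4) applied to $\hat f$,
$$\frac{|\varepsilon_k|}{|z_{kk}|}\le\frac{u_k|\hat a_k|}{|z_{kk}|}\le u_k\|\hat f\|\binom{2n}{2k}\Big/\binom{2n-k}k=u_kd_k\|\hat f\|.$$
Lemma 5.1 gives $\|\hat f-f\|\le\sigma\|\hat f\|\le\sigma\|f\|+\frac12\|\hat f-f\|$. $\Box$

We have $d_k\ge1$, and (2.5) gives
$$\ln d_k=n\varphi(k/n)+O(\ln n),\qquad\varphi(\alpha)=2E(\alpha/2)-2\alpha\ln2,\qquad\int_0^1\varphi(\alpha)\,d\alpha=\gamma.\tag{5.1}$$
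Also $\binom{2k}k\ge4^k/(2\sqrt n)$ for $k\le n$, so
$$\sum_{k=0}^nd_k\le2\sqrt n\sum_{k=0}^{2n}\binom{2n}k4^{-k}=2\sqrt n\Big(\frac{25}{16}\Big)^n.\tag{5.2}$$

**Corollary 5.3.** *For $0<\eta<1/4$, the minimum of $p_*(A,\eta)$ over all nodes in $[0,1]$ is*
$$n\log_2(e/2)+\log_2(1/\eta)+O(\log n).$$
*At Chebyshev nodes this is achieved, up to the error term, by applying the algorithm to the exact solution. With equal precisions, $n\log_2(25/16)+\log_2(1/\eta)+O(\log n)$ bits suffice at these nodes.*

**Proof.** The lower bound follows from Theorems 3.2 and 4.2.

If $\|b\|\le1$, the interpolant satisfies $\|f\|\le\Lambda$. So the residual is at most $\eta$ as soon as $\sigma\le\eta/(2\Lambda)$. This holds for $p_k=\lceil\log_2(2\Lambda Nd_k/\eta)\rceil$, and (5.1) gives the mean of these numbers. For equal precisions use (5.2). $\Box$

The same proof applies to all nodes whose Lebesgue constant grows at most polynomially. An example is given by the zeros of $T_{n+1}(2x-1)$, which lie in $(0,1)$ as required in [11].

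The next result completes Table 1. It shows that at Chebyshev nodes the optimum needs unequal precisions.

**Proposition 5.4.** *Take Chebyshev nodes and $u_0=\dots=u_n=u$. For all sufficiently large $n$ there is $b\in\mathcal D$ for which every floating-point vector has residual at least $\min\{1/4,\ 1.42^n\,u\}$.*

**Proof.** Let $m=\lfloor n/6\rfloor$ and $K=\{m,\dots,n-m\}$. Let $V$ be the $2m$-dimensional volume spanned by the columns of $A$ with index outside $K$, and let $W$ be the orthogonal complement of these columns.

For $k<m$, replace columns $k$ and $n-k$ by the values at the nodes of $Z_k(x)/z_{kk}$ and $Z_k(1-x)/z_{kk}$. This does not change $V$. Hadamard's inequality and Lemma 5.1 then give $V\le\prod_{k<m}(N/z_{kk}^2)$.

Take $\delta_k$ as in the proof of Theorem 3.1. The projections onto $W$ of the vectors $\delta_kAe_k$, $k\in K$, generate a lattice. Since $s_k=s_{n-k}=d_k|z_{kk}|$, its determinant is
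$$D=\frac{\det A}V\prod_{k\in K}\delta_k\ \ge\ \Big(\frac u4\Big)^{|K|}\frac{H(A)^N}{\prod_{k<m}(Nd_k^2)}.$$
Direct integration gives
$$\int_0^{1/6}\varphi(\alpha)\,d\alpha=\frac{\ln12}{72}+\frac{121}{72}\ln\frac{11}{12}+\frac16-\frac{\ln2}{36}<0.0357,$$
and $\frac32(\gamma-0.0714)>0.353$. By Theorem 4.2 and (5.1), $D^{1/|K|}\ge u\,e^{0.353n}$ for large $n$.

By Minkowski's theorem, the dual lattice in $W$ contains $y\ne0$ with $\|y\|_2\le\sqrt N D^{-1/|K|}$, and hence $\|y\|_1\le ND^{-1/|K|}$. Inequality (3.1) holds for this $y$, and we finish as in Theorem 3.1, noting that $\ln1.42<0.351$. $\Box$

## 6. Examples and final remarks

The figures in this section are evaluations of proved bounds, not results of computer runs.

**Example 6.1.** Take Chebyshev nodes, $n=60$ and double precision, $u=2^{-53}$. Here $s_{30}>8.1\cdot10^{17}$, $x_{30}=1/2$ and $B_{30}(1/2)>0.102$. By Proposition 2.1 there are data in $\mathcal D$ for which the correctly rounded solution has residual greater than $2$. Every coefficient is then as accurate as possible, and yet the zero polynomial fits the data better.

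On the other hand, (5.2) gives $\sigma<7.4\cdot10^{-4}$, and $\Lambda<3.62$. So the algorithm of Section 5 returns double precision coefficients with residual below $0.006$ for all $\|b\|\le1$.

**Example 6.2.** For the nodes $x_j=(j+1)/(n+2)$ of [11, Table 1] we show that
$$\ln H(A)=\Big(\ln2+\frac{\pi^2}{18}-\frac7{12}\Big)n+O(\ln n).\tag{6.1}$$
Here $w_j=(n+2)^n\binom nj/n!$. Therefore
$$\ln\Delta=-\tfrac34n^2+O(n\ln n),\qquad\ln\lambda(P_A)=(1+\ln2)n+O(\ln n).$$

Let $C(z)=\sum_kc_k(P_A)z^k$. The zeros of $P_A$ interlace the nodes, so the logarithm of the product in (2.1) is a Riemann sum of a monotone function. With $z=e^{2y}$ and $\psi(y)=y\coth y$,
$$\int_0^1\ln\big((1-x)z+x\big)\,dx=y+\psi(y)-1.$$
It follows that $\ln C(z)=n(\ln2+y+\psi(y))+O(\ln n)$. The error is uniform in $z$: for $z\le1$ the integrand lies between $\ln x$ and $0$, and the case $z>1$ is symmetric after factoring out $z$.

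By Newton's inequalities, each term $c_k(P_A)z^k$ is the largest term of $C(z)$ for some $z>0$. So $c_k(P_A)$ equals $\inf_{z>0}C(z)/z^k$ up to a factor $N$, that is,
$$\ln c_k(P_A)=n\ln2+nI(2k/n-1)+O(\ln n),\qquad I(\beta)=\inf_y\big(\psi(y)-\beta y\big).$$

The function $I$ is even and concave. Put $S=\sinh^{-2}y$, so that $S''=4S+6S^2$. The substitution $\beta=\psi'(y)$ gives
$$\int_0^1I(\beta)\,d\beta=\int_0^\infty2y^2S^2(y\coth y-1)\,dy.$$
The last integrand equals
$$\tfrac13y^2S-\tfrac1{12}\big(6y^3S^2+y^2S'-2yS-2\coth y\big)'.$$
The expression in parentheses tends to $0$ as $y\to0$ and to $-2$ as $y\to\infty$, and $\int_0^\infty y^2S\,dy=\pi^2/6$. So the integral is $\pi^2/18+1/6$, and (2.3) gives (6.1).

By Theorem 3.2, these nodes need asymptotically $0.949\ldots n$ bits per coefficient for a fixed tolerance, more than twice as many as Chebyshev nodes. Their condition number would suggest at least $1.44n$ bits, since $I(0)=1$ gives $\ln s_{\lfloor n/2\rfloor}=n+O(\ln n)$.

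The obstruction is invisible to the Chan–Foulser number. The left singular vector $v$ of the smallest singular value of $A$ can be chosen with weakly alternating signs, by the sign pattern of $A^{-1}$ and the Perron–Frobenius theorem. Thus every $b\in\mathcal D$ has Chan–Foulser number at most $\|b\|_2/|v^Tb|\le2\sqrt N$. The systems in Corollary 4.3 are effectively well conditioned, and yet for large $n$ no vector of fixed precision solves them with a small residual.

Our results concern the significand length of the output. The exponent range is unrestricted, and the upper bounds assume exact arithmetic between the $n+1$ roundings, so an implementation needs a longer working precision. For equal precisions we have not found the exact exponential base. It is at least $e/2$ for all nodes, and at Chebyshev nodes it lies between $1.42$ and $25/16$.
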